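# Low Rank Matrix Approximations from a Fixed Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling the entries of a matrix at random gives a sparse matrix with nearly the same low rank approximations. This guarantee holds for one input at a time, and fails if the input is chosen after the positions. We ask whether the positions can be fixed once and for all, with only the values depending on the input, and show that they can. A single pattern holding a $1/s$ fraction of the positions carries, for every $n\times n$ matrix with entries in $[-1,1]$, an approximation with L2 error $O(\sqrt{sn})$, using one bit per position. This matches fresh sampling and is optimal. A fixed pattern with this error was previously known for positive semidefinite inputs. For arbitrary real matrices we determine the error of the best fixed pattern, up to a constant factor, in terms of the longest row or column. Random patterns attain both bounds. In contrast, Ramanujan graphs can require quadratically larger degree, and no linear rule for choosing the values can succeed.

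## 1 Introduction

A sparse matrix consists of a list of positions and a list of values. The positions are often the expensive part. Once the values are quantized, the positions take up most of the bits. They also dictate how memory is read and which processors must communicate, so a new list of positions means a new layout for the whole computation.

Could one list serve all inputs? At first sight this seems hopeless, since an adversary can place all of the data in the positions that we left out. But if our aim is to preserve linear structure, we are under no obligation to preserve any particular entry. A strong linear trend involves many entries, and perhaps it can be rewritten using different ones. The question is whether some small set of positions leaves room to rewrite every collection of trends.

### 1.1 Fixed Patterns

For an $m\times n$ matrix $A$ we write $|A|$, $|A|_F$ and $|A|_*$ for its L2 (spectral), Frobenius and nuclear norms, and $A_k$ for its best rank $k$ approximation. The all-ones matrix is $J$. Throughout,
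$$N=m+n,\qquad 1\le s\le N,\qquad d=N/s .$$
A *pattern* $\Omega$ is a set of positions $e=(i,j)$, which we also view as a bipartite graph on the $N$ rows and columns. A matrix is *on* $\Omega$ if it vanishes elsewhere. A *random pattern of rate* $1/s$ contains each position independently with probability $1/s$.

Achlioptas and McSherry [2] let $\widehat A$ equal $sA$ on a random pattern. For $s\le N/\mathrm{polylog}\,N$ they prove that, with high probability,
$$|A-\widehat A_k|\le |A-A_k|+7\psi_A\sqrt s .$$
Here $b=\max_e|A(e)|$, and their yardstick $\psi_A\ge b\sqrt{N/2}$ is the least norm of an $m\times n$ matrix with entries $\pm b$. The proof passes through the inequality
$$|A-\widehat A_k|\le|A-A_k|+2|A-\widehat A| ,\tag{1}$$
which holds for any two matrices. They also observe that the positions need not be stored, because they can be regenerated from a seed.

The seed, however, must be independent of $A$. If $A$ is $0$ on the pattern and $1$ elsewhere, then $\widehat A=0$. This example defeats one rule for choosing the values, namely copying and rescaling. We ask what happens when the pattern is fixed and the values are free.

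### 1.2 Our Results

Our first result says that fixing the pattern costs only a constant factor, even if we also quantize to one bit. Below, $C$ is an absolute constant.

**Theorem 1** *Draw a random pattern of rate $1/s$, and let $\Omega$ be what remains after emptying every row and column that holds more than $7d$ positions. With probability at least $1-e^{-d}$ the following holds for all $m\times n$ matrices $A$ simultaneously. There is a matrix $\widehat A$, equal to $\pm sb$ on $\Omega$ and to $0$ elsewhere, such that*
$$|A-\widehat A|\le Cb\sqrt{sN}.$$
*Consequently $|A-\widehat A_k|\le|A-A_k|+3C\psi_A\sqrt s$ for every $k$.*

In particular, for $m=n$ a single pattern with $O(n/\varepsilon^2)$ positions gives error $\varepsilon bn$ on every input.

The largest entry can be a crude measure of a matrix. For our second result let $\rho_A$ be the greatest Euclidean length of a row or column of $A$. Then $\rho_A\le\psi_A$. Indeed, $\rho_A$ is a lower bound on the norm of every matrix obtained from $A$ by changing signs.

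**Theorem 2** *Let $\Omega$ be a random pattern of rate $1/s$. With probability at least $1-1/N$, for every real $m\times n$ matrix $A$ there is a matrix $\widehat A$ on $\Omega$ such that*
$$|A-\widehat A|\le 200\,\rho_A\sqrt{s\,(1+\ln d)} .$$

Both bounds are optimal up to constant factors, including the logarithm in Theorem 2 (Theorem 8). We also show that two natural simplifications fail. If the random pattern is replaced by a Ramanujan graph, the degree needed for error $\varepsilon bn$ can rise from $\varepsilon^{-2}$ to $\varepsilon^{-4}$ (Theorem 9). If $\widehat A$ must depend linearly on $A$, then even half of all positions leave an error of order $b\sqrt{mn}$ (Theorem 10).

Our values are computed from all of $A$, by an optimization described in Section 6. The results therefore concern storing, transmitting and repeatedly applying a matrix. They do not speed up a single SVD.

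### 1.3 Related Work

The sampling scheme of [2] has been refined many times, for example by Drineas and Zouzias [9], by Achlioptas, Karnin and Liberty [1], and by Braverman et al. [7]. These schemes draw a new pattern for each input, with probabilities that depend on its entries. Amsel et al. [3] study approximation on a prescribed pattern in the Frobenius norm. There the best values are simply those of $A$, and the problem is to learn them from matrix-vector products.

The closest work is that of Bhattacharjee et al. [5] on *universal sparsifiers*. They copy and rescale the entries of $A$ on a fixed expander. For positive semidefinite $A$ with $b=1$ this gives error $\varepsilon n$ from $O(n/\varepsilon^2)$ positions, and they show that the matrix $J$ alone requires that many. For general $A$ they obtain error $\varepsilon\max(n,|A|_*)$ from $\widetilde O(n/\varepsilon^4)$ positions, where $|A|_*$ can be as large as $n^{3/2}$. They prove that this is nearly optimal for methods that read only the entries on the pattern. Theorem 1 shows that the obstacle lies in the reading: once the values are free, the positive semidefinite bound holds for every matrix. Their patterns are explicit, whereas ours are random.

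By duality, our question concerns matrices of small norm that vanish on $\Omega$, and this connects it to matrix completion. The symmetrization and contraction argument in Section 3 is standard. Talagrand [22] used it to embed subspaces of $L_1$, and Srebro and Shraibman [20] used it for the nuclear norm. Our contribution in that section is its dual reading, as a statement about all inputs at once. The upper bound in Theorem 9 follows the argument of Heiman, Schechtman and Shraibman [13].

Theorem 2 needs a completion bound that holds on all submatrices and loses only one logarithm. Foygel and Srebro [11] give a bound for the whole matrix with a higher power of the logarithm. Our proof combines sample compression [18], the log-determinant regularizer of Christiano [8], and approximation at every dyadic scale, as in Haviv and Regev [12]. We save the extra logarithms by charging all scales to one potential.

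**Paper Outline.** Section 2 gives the dual form of the problem and the tools that we borrow. Sections 3 and 4 prove Theorems 1 and 2. Section 5 contains the lower bounds. Section 6 explains how to compute the values and how to handle rows of very different lengths. One technical estimate is left to the appendix.

## 2 Structure Hidden from a Pattern

Suppose that $Y$ vanishes on $\Omega$. Then no choice of values on $\Omega$ can change the inner product $\langle A-\widehat A,Y\rangle$. If this inner product is large while $|Y|_*$ is small, the error must be large. Such hidden matrices turn out to be the only obstruction. Write $X\prec R$ if $|X(e)|\le R(e)$ for all $e$.

**Lemma 3** *For every $A$ and $\Omega$,*
$$\min_{X\text{ on }\Omega}|A-X|=\max\{\langle A,Y\rangle:\ |Y|_*\le1,\ Y(e)=0\text{ for }e\in\Omega\}.\tag{2}$$
*For every norm $\|\cdot\|$ with dual unit ball $\mathcal Y$, and all nonnegative matrices $B$ and $R$,*
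$$\max_{A\prec B}\ \min_{X\prec R}\|A-X\|=\max_{Y\in\mathcal Y}\sum_e\big(B(e)-R(e)\big)|Y(e)| .\tag{3}$$

**Proof:** Equation (2) is the dual formula for the distance to a subspace. For (3), the minimax theorem gives
$$\min_{X\prec R}\max_{Y\in\mathcal Y}\langle A-X,Y\rangle=\max_{Y\in\mathcal Y}\Big(\langle A,Y\rangle-\sum_eR(e)|Y(e)|\Big).$$
Now maximize over $A\prec B$ and exchange the two maxima. □

By the SVD, every $Y$ can be written as $UV^T$ with $|U|_F^2=|V|_F^2=|Y|_*$. Separating the rows of $U$ and $V$ into lengths and directions gives
$$Y(i,j)=\alpha_i\alpha_j\,G(i,j),\qquad G(i,j)=\langle z_i,z_j\rangle,\qquad \sum_{\text{rows }i}\alpha_i^2=\sum_{\text{columns }j}\alpha_j^2=|Y|_* .\tag{4}$$
Here $z_v$ is a unit vector if $\alpha_v>0$, and is zero otherwise. Thus $G$ vanishes wherever $Y$ does.

### 2.1 Tools

We use four known results.

**(a) Contraction** [17, Section 4.2]. Let $T\subset\mathbb R^M$ be bounded, let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $\epsilon_e$ be independent uniform signs. Then
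$$\mathbf E\sup_{t\in T}\sum_e\epsilon_e\varphi(t_e)\le\mathbf E\sup_{t\in T}\sum_e\epsilon_et_e .$$
Suppose that the law of a random matrix $Z$ is invariant under changing the sign of any entry. Conditioning on the magnitudes, and taking $t_e=|Z(e)|Y(e)$ and $\varphi(t)=|t|$, we get
$$\mathbf E\max_{Y\in\mathcal Y}\sum_eZ(e)|Y(e)|\le\mathbf E\|Z\| .\tag{5}$$

**(b) Regularization** [16, Theorem 2.1]. With probability at least $1-1/N$, a random pattern of rate $1/s$ has the following property. If we empty any set of at most $10s$ rows and columns, and the remaining $0/1$ matrix $M$ has at most $7d$ ones in each row and column, then $|M-J/s|=O(\sqrt d)$.

**(c) Concentration** [6, Theorem 6.10]. If $f$ is a convex 1-Lipschitz function of independent $[0,1]$-valued variables, then $\Pr[f>\mathbf Ef+u]\le e^{-u^2/2}$.

**(d) Rounding** [15]. For vectors $u_e$ and numbers $x_e\in[-1,1]$ there are signs $\xi_e$ with
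$$\Big|\sum_e(\xi_e-x_e)u_eu_e^T\Big|\le4\Big|\sum_e(u_eu_e^T)^2\Big|^{1/2}.$$
For rational data such signs can be found in deterministic polynomial time [14, Theorem 1.1], by a method that builds on [10].

We also use that a binomial variable $X$ of mean $\mu$ has $\mathbf Ee^X\le e^{(e-1)\mu}$. In particular,
$$\Pr[X>6d]\le e^{-2d}\qquad\text{if }\mu\le2d .\tag{6}$$

## 3 Bounded Matrices

### 3.1 A Comparison in Every Norm

We begin with the reason that a fixed pattern works at all. It holds in every norm and for all sampling probabilities. Among the matrices dominated by $B$, the worst one, chosen *after* the pattern, is at most twice as hard as $B$ is for ordinary sampling.

**Theorem 4** *Let $B$ be nonnegative and let $p_e\in(0,1]$. Let $\widehat B(e)$ equal $B(e)/p_e$ with probability $p_e$, and $0$ otherwise, independently for each $e$. Then in every norm*
$$\mathbf E\ \max_{A\prec B}\ \min_{\widehat A\prec\widehat B}\|A-\widehat A\|\le2\,\mathbf E\|B-\widehat B\| .$$

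**Proof:** Let $\widehat B'$ be an independent copy of $\widehat B$, so that $B=\mathbf E\widehat B'$. By (3) and Jensen's inequality, the left side is at most
$$\mathbf E\max_{Y\in\mathcal Y}\sum_e\big(\widehat B'(e)-\widehat B(e)\big)|Y(e)| .$$
The entries of $\widehat B'-\widehat B$ are independent and symmetric. By (5), this is at most $\mathbf E\|\widehat B'-\widehat B\|\le2\,\mathbf E\|B-\widehat B\|$. □

### 3.2 One Bit per Position

Define
$$\omega(\Omega)=\max_{|Y|_*\le1}\Big(\sum_e|Y(e)|-s\sum_{e\in\Omega}|Y(e)|\Big).\tag{7}$$
By (3), this is the worst L2 error over all $A\prec J$ when the values on $\Omega$ may lie anywhere in $[-s,s]$. Theorem 4 with $B=J$ bounds its expectation by that of the norm of a centered random matrix. For very sparse patterns a few crowded rows inflate that norm. The next lemma, proved in the appendix, removes their effect.

**Lemma 5** *A random pattern $\Omega_0$ of rate $1/s$ has $\mathbf E\,\omega(\Omega_0)=O(\sqrt{sN})$.*

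**Proof of Theorem 1:** We may take $b=1$. Let $\Omega_0$ be the pattern before trimming, and recall that $s\sqrt d=\sqrt{sN}$.

As a function of the indicator vector of the pattern, (7) is a maximum of affine functions whose gradients have length $s|Y|_F\le s$. By Lemma 5, and (c) with $u=2\sqrt d$, we have $\omega(\Omega_0)=O(\sqrt{sN})$ except with probability $e^{-2d}$.

By (6), the expected number of emptied rows and columns is at most $Ne^{-2d}$. So there are at most $s$ of them, except with probability $de^{-2d}$. The two failure probabilities add up to at most $e^{-d}$. Assume that neither failure occurs.

Given $A\prec J$, take $X$ on $\Omega_0$ with entries in $[-s,s]$ and $|A-X|\le\omega(\Omega_0)$. Set $X$ to zero in the emptied rows and columns. On the submatrix that is left, the error is still at most $\omega(\Omega_0)$. The rest of the error consists of at most $sN$ entries of $A$. Hence
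$$\omega(\Omega)\le\omega(\Omega_0)+\sqrt{sN}=O(\sqrt{sN}).\tag{8}$$

It remains to round. For $e=(i,j)\in\Omega$ let $x_e=X(e)/s$, and let $u_e\in\mathbb R^N$ be the indicator vector of row $i$ and column $j$. Then $(u_eu_e^T)^2=2u_eu_e^T$, and the nonnegative symmetric matrix $\sum_eu_eu_e^T$ has row sums at most $14d$. So (d) gives signs with
$$\Big|\sum_e(\xi_e-x_e)u_eu_e^T\Big|\le4\sqrt{28d}\le22\sqrt d .$$
Put $\widehat A(e)=s\xi_e$ on $\Omega$. The off-diagonal block of the last matrix is $(\widehat A-X)/s$, so $|\widehat A-X|\le22\sqrt{sN}$. This proves the first claim, and the second follows from (1). □

## 4 Arbitrary Matrices

A bounded matrix tests the sum of the absolute entries of a hidden matrix $Y$. An unbounded one can concentrate on the few places where $Y$ is large. We must therefore control the *squares* of the entries, and do so on every submatrix.

We will show that the large entries of $Y$ lie in a set that has a short description and avoids $\Omega$. There are few such descriptions, and a random pattern hits every large set among them.

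### 4.1 Short Descriptions of Gram Matrices

Let $W$ be a set of $w$ rows and columns, and let $E(W)$ be the set of positions with both ends in $W$. A *Gram matrix* on $W$ will mean a positive semidefinite $w\times w$ matrix with unit diagonal.

Fix an integer $H\ge1$ and put $\tau_h=2^{-h}$. Divide $[-1,1]$ into $2^{H+2}$ closed intervals of length $\tau_H/2$. A *clue* is a position $e\in E(W)$ together with one of these intervals. A matrix $X$ *obeys* the clue if $X(e)$ lies in the interval.

If some Gram matrix obeys a set $S$ of clues, let $X_S$ be the one that maximizes
$$F(X)=\ln\det(I+X).$$
It exists by compactness and is unique by strict concavity. In particular, it depends only on $W$ and $S$.

**Lemma 6** *Let $G$ be a Gram matrix on $W$ and let $\Gamma\subseteq E(W)$. There are sets of clues $S_1\subseteq\dots\subseteq S_H$, obeyed by $G$ and with positions in $\Gamma$, such that*
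$$|X_{S_h}(e)-G(e)|\le\tau_h\quad\text{for all }e\in\Gamma\text{ and }h\le H,\qquad\text{and}\qquad\sum_{h\le H}\tau_h^2|S_h|\le30w .$$

**Proof:** Start with $S=\emptyset$ and run stages $h=1,\dots,H$. In stage $h$, as long as some $e\in\Gamma$ has $|X_S(e)-G(e)|>\tau_h$, add to $S$ a clue at $e$ that $G$ obeys. Let $S_h$ be the set at the end of the stage.

Consider one addition in stage $h$, at $e=(i,j)$, and let it change $X_S$ from $X$ to $X+\Delta$. The new matrix and $G$ obey the same clue, so $|\Delta(e)|\ge\tau_h-\tau_H/2\ge\tau_h/2$.

Put $f(t)=F(X+t\Delta)$ and $M=I+X+t\Delta$ for $t\in[0,1]$. The whole segment obeys the old clues, so $f'(0)\le0$. Moreover,
$$f''(t)=-|M^{-1/2}\Delta M^{-1/2}|_F^2 .$$
The number $\Delta(i,j)$ is the value of the bilinear form $M^{-1/2}\Delta M^{-1/2}$ on columns $i$ and $j$ of $M^{1/2}$. These columns have length $\sqrt2$, because the diagonal entries of $M$ equal $2$. Hence $f''(t)\le-\Delta(e)^2/4$, and
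$$f(1)\le f(0)-\Delta(e)^2/8\le f(0)-\tau_h^2/32 .$$

On Gram matrices $0\le F\le w\ln2$, by Hadamard's inequality. So the process ends, and if stage $h$ makes $a_h$ additions then $\sum_ha_h\tau_h^2\le32w\ln2$. Finally,
$$\sum_h\tau_h^2|S_h|=\sum_ga_g\sum_{h\ge g}\tau_h^2\le\frac43\sum_ga_g\tau_g^2\le30w .\qquad□$$

The bound does not grow with the number of scales. This is what leaves a single logarithm in the next theorem.

### 4.2 Gram Matrices that Vanish on a Random Pattern

Put $L=1+\ln d$ and $K=10^4$. Note that $1\le L\le d$.

**Theorem 7** *Let $\Omega$ be a random pattern of rate $1/s$. With probability at least $1-1/N$, for every $W$ and every Gram matrix $G$ on $W$ that vanishes on $\Omega\cap E(W)$,*
$$\sum_{e\in E(W)}G(e)^2\le KsL\,|W| .\tag{9}$$

**Proof:** Write $w=|W|$. The sum has at most $w^2/4$ terms, each at most $1$. So (9) can fail only if $w>w_0:=4KsL$, and we consider only such sets. Since $w\ge s$, the number of sets of size $w$ is at most $(eN/w)^w\le e^{Lw}$.

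*A second sample.* Let $\Omega'$ be an independent copy of $\Omega$. Put $\Gamma=\Omega\cup\Omega'$ and $\Gamma(W)=\Gamma\cap E(W)$. For each $\Omega$ for which the conclusion fails, fix a pair $(W,G)$ violating (9). The sum of $G(e)^2$ over $\Omega'\cap E(W)$ has mean $\mu>KLw$ and variance at most $\mu$. By Chebyshev's inequality it exceeds $\mu/2$ with probability at least $1/2$. The probability of failure is therefore at most twice the probability that some $W$, and some $G$ vanishing on $\Omega\cap E(W)$, satisfy
$$\sum_{e\in\Gamma(W)}G(e)^2>KLw/2 .\tag{10}$$
We describe two likely events that together rule out (10).

*The first event* is that $|\Gamma(W)|\le3dw$ for all $W$. The variable $|\Gamma(W)|$ is binomial with mean at most $w^2/(2s)\le dw/2$, so it exceeds $3dw$ with probability at most $e^{-2dw}$. The event thus fails with probability at most
$$\sum_{w>w_0}e^{Lw-2dw}\le2e^{-w_0}.$$

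*The second event.* Condition on a set $\Gamma$ satisfying the first event. Each of its positions now lies in $\Omega$ independently, with probability at least $1/2$. Let $H$ be the least positive integer with $4^H\ge d$, so that $2^H\le2\sqrt d$.

A *description* is a triple $(W,h,S)$, where $1\le h\le H$ and $S$ is a set of clues, with positions in $\Gamma(W)$, for which $X_S$ exists. It describes the set
$$T(W,h,S)=\{e\in\Gamma(W):|X_S(e)|>\tau_h\}.$$
Given $\Gamma$, these sets do not depend on $\Omega$.

For each $W$ there are at most $3dw\cdot8\sqrt d\le e^{4L}w$ possible clues. We have $H\le e^L$ and $w^k/k!\le e^w$. So the number of descriptions with $|W|=w$ and $|S|=k$ is at most
$$e^{Lw}\cdot H\cdot\frac{(e^{4L}w)^k}{k!}\le e^{4L(w+k)}.$$
A fixed set of more than $8L(w+k)$ positions of $\Gamma$ avoids $\Omega$ with probability at most $2^{-8L(w+k)}\le e^{-5L(w+k)}$. The second event is that, for all descriptions,
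$$T(W,h,S)\cap\Omega=\emptyset\quad\Longrightarrow\quad|T(W,h,S)|\le8L(w+|S|).\tag{11}$$
It fails with probability at most $\sum_{w>w_0}\sum_{k\ge0}e^{-(w+k)}\le3e^{-w_0}$.

*Summing over the scales.* Assume both events, and let $G$ vanish on $\Omega\cap E(W)$. Apply Lemma 6 to $G$ and $\Gamma(W)$, and put $T_h=T(W,h,S_h)$. On $\Gamma(W)$ the matrix $X_{S_h}$ is within $\tau_h$ of $G$. Hence $T_h$ avoids $\Omega$, and it contains every $e\in\Gamma(W)$ with $|G(e)|>2\tau_h$.

Each $e\in\Gamma(W)$ satisfies either $|G(e)|\le2\tau_H$, or $2\tau_h<|G(e)|\le4\tau_h$ for some $h\le H$. By (11) and Lemma 6,
$$\begin{aligned}\sum_{e\in\Gamma(W)}G(e)^2&\le4\tau_H^2\cdot3dw+\sum_h16\tau_h^2\cdot8L(w+|S_h|)\\&\le12w+128L\,(w/3+30w)\ <\ 4000Lw .\end{aligned}$$
This rules out (10), so the conclusion fails with probability at most $10e^{-w_0}$. The quantity $sL=s\ln(eN/s)$ increases with $s$ on $[1,N]$. Thus $w_0\ge4K(1+\ln N)$, and $10e^{-w_0}\le1/N$. □

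### 4.3 From Gram Matrices to the L2 Norm

**Proof of Theorem 2:** Assume the conclusion of Theorem 7. By (2), we must bound $\langle A,Y\rangle$ when $|Y|_*\le1$ and $Y$ vanishes on $\Omega$. Factor $Y$ as in (4), so that $\sum_v\alpha_v^2\le2$, the sum running over all rows and columns. Writing $\alpha_i\alpha_j$ as the larger factor times the smaller, Cauchy–Schwarz gives
$$\langle A,Y\rangle^2\le\Big(\sum_{i,j}A(i,j)^2\max(\alpha_i^2,\alpha_j^2)\Big)\Big(\sum_{i,j}G(i,j)^2\min(\alpha_i^2,\alpha_j^2)\Big).$$
The first factor is at most $\sum_{i,j}A(i,j)^2(\alpha_i^2+\alpha_j^2)\le2\rho_A^2$.

For the second, let $W_t=\{v:\alpha_v^2>t\}$. The vectors $z_v$ with $v\in W_t$ are unit vectors, and their Gram matrix vanishes on $\Omega\cap E(W_t)$. By (9), the second factor is
$$\int_0^\infty\sum_{e\in E(W_t)}G(e)^2\,dt\le KsL\int_0^\infty|W_t|\,dt\le2KsL .$$
Hence $\langle A,Y\rangle\le2\rho_A\sqrt{KsL}=200\rho_A\sqrt{sL}$. □

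## 5 Lower Bounds

### 5.1 No Pattern Does Better

**Theorem 8** *Let $\Omega$ be any pattern with at most $mn/s$ positions.*

*(i) If $2\le s\le m\le n$, some $0/1$ matrix $A$ has $|A-X|\ge\sqrt{sN}/4$ for all $X$ on $\Omega$.*

*(ii) If $m=n$ and $16\le s\le n/3$, some $A\ne0$ has $|A-X|\ge\rho_A\sqrt{s\ln(n/s)/32}$ for all $X$ on $\Omega$.*

**Proof:** If $A$ is the indicator of an $a\times a'$ rectangle that avoids $\Omega$, then $|A-X|\ge\sqrt{aa'}$ for every $X$ on $\Omega$.

For (i), take the $a=\lfloor s/2\rfloor\ge s/4$ sparsest rows. They hold at most $n/2$ positions, so we may take $a'\ge n/2\ge N/4$.

For (ii), let $a=\lfloor(s/16)\ln(n/s)\rfloor$, so that $(s/32)\ln(n/s)\le a\le n/2$. At least $n/2$ columns hold at most $2n/s$ positions each. A random set of $a$ rows misses all the positions of such a column with probability at least
$$(1-4/s)^a\ge e^{-8a/s}\ge\sqrt{s/n}.$$
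So some $a$ rows leave at least $\sqrt{sn}/2\ge a$ columns empty. Taking $a'=a$ gives $\rho_A=\sqrt a$ and error at least $\rho_A\sqrt a$. □

### 5.2 Expansion Is Not Enough

Call an $n\times n$ pattern *Ramanujan of degree $D$* if each row and column holds $D$ positions and the second singular value of its $0/1$ matrix is at most $2\sqrt{D-1}$. Such patterns are optimal for positive semidefinite inputs [5]. For general inputs, let
$$\mathrm{err}(\Omega)=\max_{A\prec J}\ \min_{X\text{ on }\Omega}|A-X| .$$
By Theorem 1, a random pattern of the same density has error $O(n/\sqrt D)$.

**Theorem 9** *Every Ramanujan pattern of degree $D$ has $\mathrm{err}(\Omega)\le\sqrt2\,n/D^{1/4}$. For infinitely many $D$ there are arbitrarily large Ramanujan patterns of degree $D$ with $\mathrm{err}(\Omega)\ge n/(3D^{1/4})$.*

**Proof:** Let $M$ be the $0/1$ matrix of $\Omega$, so that $|J-(n/D)M|\le2n/\sqrt D$. Let $Y$ vanish on $\Omega$, with $|Y|_*\le1$, and factor it as in (4). The matrix with entries $G(i,j)^2=\langle z_i\otimes z_i,z_j\otimes z_j\rangle$ has nuclear norm at most $n$ and vanishes on $\Omega$. Its inner product with $J-(n/D)M$ shows that $\sum_eG(e)^2\le2n^2/\sqrt D$. By Cauchy–Schwarz, $\sum_e|Y(e)|\le(\sum_eG(e)^2)^{1/2}$. The upper bound now follows from (2).

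For the lower bound let $q=4^h$ with $h\ge1$, and let $U=(J_4-2I_4)^{\otimes h}$. This is a symmetric $q\times q$ Hadamard matrix with row sums $\sqrt q$. Let $n_0=q^2$, and let $\Omega_0$ be the set of positions where $U\otimes U$ equals $-1$. Its matrix $(J-U\otimes U)/2$ has degree $D=(q^2-q)/2\ge q^2/4$, and all its other singular values equal $q/2$. So $\Omega_0$ is Ramanujan.

Now consider
$$Y=\tfrac12\,(U\otimes J_q+J_q\otimes U).$$
Each entry of $Y$ is the average of two signs whose product is the corresponding entry of $U\otimes U$. Thus $Y$ is $0$ on $\Omega_0$ and $\pm1$ elsewhere, and $|Y|_F^2\ge q^4/2$. Also $|Y|_*\le|U|_*|J_q|_*=q^{5/2}$. Taking $A=Y$ in (2),
$$\mathrm{err}(\Omega_0)\ge\frac{|Y|_F^2}{|Y|_*}\ge\frac{n_0}{2\sqrt q}\ge\frac{n_0}{3D^{1/4}} .$$

Marcus, Spielman and Srivastava [19] proved that every bipartite Ramanujan graph has a Ramanujan 2-lift. After $j$ lifts we have a Ramanujan pattern of order $n=2^jn_0$, all of whose positions lie over positions of $\Omega_0$. The matrix $Y\otimes J_{2^j}$ vanishes on it, and its ratio $|\cdot|_F^2/|\cdot|_*$ is $2^j$ times that of $Y$. □

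The pattern $\Omega_0$ keeps almost half of all positions, yet its error is at least $n_0^{3/4}/2$. A random half has error $O(n_0^{1/2})$.

### 5.3 The Values Cannot Be Linear in the Input

**Theorem 10** *Let $\mathcal L$ be a linear map taking $m\times n$ matrices to matrices on $\Omega$. Then some $\pm1$ matrix $A$ has*
$$|A-\mathcal L(A)|\ge\frac{mn-|\Omega|}{2\sqrt{mn}} .$$

**Proof:** Let $E_e$ be the indicator matrix of position $e$, let $\mathcal T=\mathrm{id}-\mathcal L$, and put $T_e=\mathcal T(E_e)$. Let $\Pi$ be the orthogonal projection onto the kernel of $\mathcal L$. Since $\mathcal T\Pi=\Pi$,
$$mn-|\Omega|\le\mathrm{tr}\,\Pi=\mathrm{tr}(\Pi\mathcal T)=\sum_e\langle\Pi E_e,T_e\rangle\le\sum_e|T_e|_F .$$
For a uniform sign vector $u$ and a fixed $x$, Khintchine's inequality [21] states that $\mathbf E|u^Tx|\ge|x|/\sqrt2$. Let $v$ be a second, independent sign vector. Apply the inequality to $u$, and then to each coordinate of $T_ev$, using convexity of the Euclidean norm. This gives
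$$\mathbf E|u^TT_ev|\ge\mathbf E|T_ev|/\sqrt2\ge|T_e|_F/2 .$$
Fix $u$ and $v$ with $\sum_e|u^TT_ev|\ge(mn-|\Omega|)/2$, and let $A(e)=\pm1$ be the sign of $u^TT_ev$. This sum then equals $u^T\mathcal T(A)v\le\sqrt{mn}\,|\mathcal T(A)|$. □

## 6 Implementation Details

### 6.1 Finding the Values

Minimizing $|A-X|$ over the matrices on $\Omega$, with or without bounds on the entries, is a semidefinite program. Together with (d), this makes Theorems 1 and 2 constructive in polynomial time, up to the accuracy of the solver. For Theorem 1 there is also a simple iteration, an instance of the matrix multiplicative weights method [4].

Let $b=1$, let $\Omega$ be the trimmed pattern, and write $\mathcal H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$. Put $R=8N$, $\eta=1/(R\sqrt d)$ and $T=\lceil d\ln N\rceil$. In round $t=1,\dots,T$ form
$$P_t=\exp\Big(\eta\sum_{r<t}\mathcal H(A-Q_r)\Big).$$
Let $Y_t$ be twice the upper right block of $P_t/\mathrm{tr}\,P_t$, and let $Q_t$ equal $s\cdot\mathrm{sign}\,Y_t$ on $\Omega$ and $0$ elsewhere. Output the average $\overline Q$ of the $Q_t$.

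For every $X$ we have $\langle X,Y_t\rangle=\mathrm{tr}(P_t\mathcal H(X))/\mathrm{tr}\,P_t\le|X|$, so $|Y_t|_*\le1$. By (7), $\langle A-Q_t,Y_t\rangle\le\omega(\Omega)$. Also $|A-Q_t|\le N+7sd=R$. The Golden–Thompson inequality, with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\mathrm{tr}\,P_{t+1}\le\big(1+\eta\,\omega(\Omega)+\eta^2R^2\big)\,\mathrm{tr}\,P_t .$$
Since $\mathrm{tr}\,P_1=N$ and $\mathrm{tr}\,P_{T+1}\ge\exp(\eta T|A-\overline Q|)$,
$$|A-\overline Q|\le\omega(\Omega)+\eta R^2+\frac{\ln N}{\eta T}\le\omega(\Omega)+16\sqrt{sN}.$$
By (8) this is $O(\sqrt{sN})$. The entries of $\overline Q$ lie in $[-s,s]$, so it can be rounded as in Section 3.2.

### 6.2 Rows of Unequal Length

If a few rows are much longer than the rest, $\rho_A$ is large and those rows deserve more positions. Non-uniform sampling [2, 9] deals with this by looking at the magnitude of every entry. It is enough for the pattern to know $N$ numbers.

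**Corollary 11** *Fix $0<\varepsilon<1$ and the lengths of all rows and columns. There is a pattern with $O(N\varepsilon^{-2}\ln(2/\varepsilon))$ positions such that every matrix $A$ with these lengths has a matrix $\widehat A$ on the pattern with $|A-\widehat A|\le\varepsilon|A|_F$.*

**Proof:** Assume that $A\ne0$. If row $i$ has length $r_i$, put $k_i=\max(1,\lceil Nr_i^2/|A|_F^2\rceil)$, so that $\sum_ik_i\le2N$. Let $P$ be a $2N\times m$ matrix whose columns have disjoint supports, column $i$ having $k_i$ entries equal to $k_i^{-1/2}$. Define $Q$ in the same way from the columns of $A$. Then $P$ and $Q$ are isometries that depend only on the lengths, and $A'=PAQ^T$ has $\rho_{A'}\le|A|_F/\sqrt N$.

Choose $D=O(\varepsilon^{-2}\ln(2/\varepsilon))$ with $D\ge1$ and $400\sqrt{(1+\ln D)/D}\le\varepsilon$. If $D>4N$, use all positions. Otherwise apply Theorem 2 to $2N\times2N$ matrices with $s=4N/D$. By Markov's inequality, some pattern with at most $2ND$ positions satisfies its conclusion. It carries a matrix $X$ with $|A'-X|\le\varepsilon|A|_F$.

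Put $\widehat A=P^TXQ$. Then $|A-\widehat A|=|P^T(A'-X)Q|\le\varepsilon|A|_F$. Each position of $X$ contributes to at most one position of $\widehat A$, which is determined by $P$ and $Q$. □

For comparison, the bound of [9] for the same error is $O(N\varepsilon^{-2}\ln N)$ positions, drawn anew for each input.

## 7 Conclusions and Future Directions

Entry sampling makes two choices at once: where the nonzero entries go, and what they are. We have seen that, for approximation in the L2 norm, the first choice can be made before seeing any data. For bounded matrices this costs a constant factor. For arbitrary square matrices the best possible error is of order $\rho_A\sqrt{s\ln d}$.

We do not know an explicit pattern that attains Theorem 1 up to a constant factor. Theorem 9 shows that a bound on the second singular value cannot certify one. We also do not know whether the factor 2 in Theorem 4 can be replaced by $1+o(1)$ for uniform sampling of large matrices in the L2 norm. If it can, then fixing the pattern is asymptotically free.

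## 8 Appendix

We repeat the proof of Theorem 4, discarding crowded rows and columns in a way that preserves the symmetry between the two samples.

**Proof of Lemma 5:** Let $\delta$ and $\delta'$ be the $0/1$ matrices of $\Omega_0$ and of an independent copy $\Omega_0'$. Write $\mathbf E'$ for expectation over the copy. Call a row or column *heavy* if it holds more than $7d$ positions of $\Omega_0\cup\Omega_0'$. Let $\chi(e)=1$ if neither end of $e$ is heavy, and $\chi(e)=0$ otherwise. Define
$$Z(e)=\chi(e)\big(\delta'(e)-\delta(e)\big),\qquad q(e)=\Pr[\chi(e)=0\mid\Omega_0,\ \delta'(e)=1].$$
Then $1=q(e)+s\,\mathbf E'[\chi(e)\delta'(e)]$. Since $\chi\le1$,
$$1-s\delta(e)\le q(e)+s\,\mathbf E'Z(e).$$
Multiply by $|Y(e)|$ and sum over $e$, using $|Y|_F\le|Y|_*\le1$. Maximizing over $Y$ and taking expectations gives
$$\mathbf E\,\omega(\Omega_0)\le\mathbf E|q|_F+s\,\mathbf E\max_{|Y|_*\le1}\sum_eZ(e)|Y(e)| .$$
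Exchanging $\delta(e)$ with $\delta'(e)$ preserves the joint law and the union of the two patterns. It therefore changes the sign of $Z(e)$ and no other entry. By (5),
$$\mathbf E\,\omega(\Omega_0)\le\mathbf E|q|_F+s\,\mathbf E|Z| .\tag{12}$$

Consider the first term. Since $d\ge1$, a heavy end of $e$ holds more than $6d$ positions other than $e$. By (6), $\mathbf Eq(e)^2\le\mathbf Eq(e)\le2e^{-2d}$. Hence
$$\mathbf E|q|_F\le\sqrt{2mn}\,e^{-d}\le N/\sqrt d=\sqrt{sN}.$$

Now consider the second term. By (6) and Markov's inequality, more than $s$ rows and columns are heavy with probability at most $de^{-2d}\le1/d$. If at most $s$ are heavy and both patterns satisfy (b), then the entrywise products $\chi\delta$ and $\chi\delta'$ are both within $O(\sqrt d)$ of $J/s$. So $|Z|=O(\sqrt d)$, except with probability at most $1/d+2/N\le3/d$.

In every case $|Z|\le7d$, because each row and column of $Z$ has at most $7d$ nonzero entries, all equal to $\pm1$. Thus $\mathbf E|Z|\le O(\sqrt d)+21=O(\sqrt d)$. Substituting both estimates in (12) gives $\mathbf E\,\omega(\Omega_0)=O(\sqrt{sN})$. □
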